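\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ea}{E^{\tt add}}
\newcommand{\Eo}{E^{\tt ow}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Error Exponents near Capacity against Delayed Online Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender transmits $n$ symbols over a field of size $q\ge n$. A jammer, who sees each symbol $dn$ steps after it is sent, corrupts up to $pn$ of them. The sender may toss private coins but shares no key with the receiver. Dey, Jaggi and Langberg found the capacity of this channel for {\em additive} and for {\em overwrite} jammers. We ask how small the maximal error probability can be at a rate $\delta$ below capacity, and write the optimum as $q^{-En+o(n)}$.

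For additive jammers we determine $E$ exactly near capacity. If $p+d<1$ and $p/d$ is not an integer, then for all sufficiently small $\delta$,
\[
E=\frac{\delta}{\lceil p/d\rceil+1}.
\]
Thus the delay, which has no effect on the additive capacity, governs the exponent through a staircase function.

For overwrite jammers with fixed $0<d<p<1/2$ we show that $E=\Theta(\delta/\log(1/\delta))$ as $\delta\to0$. The logarithm disappears when $d>p$.

We also determine the exponent when the sender's randomness is limited, exactly in the additive regime above and up to a constant factor in the overwrite regimes. The impossibility results hold for all codes, even against a jammer who cannot hear the symbols he jams. The overwrite codes are explicit and run in polynomial time. The codes attaining the exact additive exponent come from a random construction.
\end{abstract}

\section{Introduction}

Suppose Alice sends Bob a message encoded as $n$ symbols of a large field $\F_q$, and a jammer, Calvin, may corrupt $pn$ of them. If Calvin reads the whole codeword before acting, the best rate is $(1-2p)^+$, and Reed--Solomon codes attain it with zero error. Dey, Jaggi and Langberg~\cite{DJL} showed that higher rates are possible if Calvin's view is delayed and Alice randomizes her encoding. The price is a positive probability of error. This paper is about how small that probability can be made.

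\paragraph{Delayed adversaries}
A {\em $d$-delay} adversary must act on the symbol $x_i$ having seen only the $x_j$ with $j\le i-dn$. An {\em additive} adversary adds an offset of his choice to $x_i$, and an {\em overwrite} adversary replaces $x_i$ by a value of his choice. For $d>0$ the capacities found in~\cite{DJL} are
\[
C^{\tt add}=1-p,\qquad C^{\tt ow}=\min\{1-p,\ 1-2p+d\}\quad(p<1/2).
\]
At a rate $\delta$ below capacity, Table~1 of that paper gives error probabilities $O(nq^{-\delta^2})$ and $O(n^2q^{-\delta^2/n^2})$, respectively. The authors point out that these tradeoffs were not optimized.

\paragraph{Reliability}
The optimal error probability turns out to be of the form $q^{-\Theta(n)}$. We let $\Ea(\delta,\rho)$ and $\Eo(\delta,\rho)$ be the supremum of those $E$ for which error $q^{-En}$ is attainable at a rate $\delta$ below capacity, when Alice uses at most $\rho n$ random field elements. The value $\rho=\infty$ places no limit on her randomness. As in~\cite{DJL}, the error is that of the worst message. An upper bound on $E$ is an attack on every code, and a lower bound is a code.

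\paragraph{Our results}
Work since~\cite{DJL} has extended its capacity theorems to small alphabets and to more general channels, with delay~\cite{DJLS10,DJLS16} and without~\cite{DJLS13,CJL,ZJLS}; see the monograph~\cite{DJLSZ}. Error exponents have been studied for arbitrarily varying channels with shared randomness~\cite{Eri,HT}. The closest bounds to ours concern algebraic manipulation detection (AMD) codes~\cite{CDFPW,PS}, which detect an offset chosen without seeing the codeword, and their variants with leakage~\cite{LSW}. An AMD code with failure probability $\e$ needs about $2\log(1/\e)$ bits of redundancy, which suggests the exponent $\delta/2$. We know of no earlier upper bound on the exponent below capacity that depends on the delay.

Our first theorem shows that an additive adversary can force Alice to pay for fresh randomness not once, as in an AMD code, but $\lceil p/d\rceil$ times, and that he can do no more.

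\begin{theorem}[{\tt additive} error model, near capacity]\label{t:add}
Let $p,d>0$ with $p+d<1$ and $p/d$ not an integer. Put $K=\lceil p/d\rceil$. If
\[
0<\delta<\min\left\{Kd-p,\ \frac{p-(K-1)d}{2K-1},\ \frac{1-p-d}{2K+1}\right\},
\]
then for every $\rho\in(0,\infty]$,
\[
\Ea(\delta,\rho)=\min\left\{\frac{\delta}{K+1},\ \frac{\rho}{K}\right\}.
\]
\end{theorem}

Up to a factor depending only on $p$, we also obtain the additive exponent for every delay and every positive rate between $1-2p$ and capacity. The dependence on $\delta$ changes from linear to quadratic around $\delta=d$.

\begin{theorem}[{\tt additive} error model, all delays]\label{t:all}
Let $0<p<1$, $0<d\le1$ and $0<\delta<\mu:=\min\{p,1-p\}$. Then
\[
\frac{\delta(d+\delta)}{15}\le\Ea(\delta,\infty)\le\frac{4\delta(d+\delta)}{\mu}.
\]
\end{theorem}

The overwrite model behaves differently. When $d<p$, the number of times Alice must pay grows without bound as she approaches capacity.

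\begin{theorem}[{\tt overwrite} error model]\label{t:ow}
Let $0<p<1/2$ and $0<d\le1$ with $d\ne p$. There are $c,\delta_0>0$, depending only on $p$ and $d$, such that for $0<\delta<\delta_0$ and $\rho\in(0,\infty]$,
\begin{align*}
\frac{c\,\min\{\delta,\rho\}}{\log_2(1/\delta)}&\le\Eo(\delta,\rho)\le\frac{\min\{\delta,\rho\}}{\log_2(d/\delta)-1}&&\text{if }d<p,\\
c\,\min\{\delta,\rho\}&\le\Eo(\delta,\rho)\le\min\{\delta,\rho\}&&\text{if }d>p.
\end{align*}
For fixed $p,d,\delta,\rho$, the lower bounds are attained by explicit codes with $q=\poly(n)$ and polynomial-time encoding and decoding.
\end{theorem}

Finally, none of our attacks needs Calvin to hear a symbol that he jams.

\begin{theorem}[{\tt jam-or-listen} model]\label{t:jl}
Theorems~\ref{t:add}, \ref{t:all} and~\ref{t:ow} hold unchanged for jam-or-listen adversaries.
\end{theorem}

\paragraph{Outline of proof techniques}
The upper bounds refine the wait-and-attack strategy of~\cite{DJL}. As in~\cite{DJLS13}, Calvin draws a decoy codeword from a posterior distribution and makes the received word look equally like the decoy and the true codeword. Below capacity, the delay hides some symbols that he needs, so he guesses them. A reliable code must therefore put fresh randomness into every window that he might have to guess. We exhibit many disjoint such windows and add up their randomness by the chain rule.

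In the additive model there are $K$ windows, about $dn$ apart. If each holds $En$ symbols of randomness, only $(\delta-KE)n$ symbols of redundancy remain, and random noise produces a decoy with probability about $q^{-(\delta-KE)n}$. Hence $E\le\delta-KE$. For $K=1$ this is the balance between guessing and random offsets that underlies the AMD bounds~\cite{CDFPW,PS}. In the overwrite model the windows shrink geometrically towards position $(1-2p+d)n$, and there are about $\log_2(d/\delta)$ of them.

The additive code is a random tree code with one fresh key per stage. Fresh randomness in each chunk is used in~\cite{CJL}, and concentration over the choice of code is standard for oblivious adversaries~\cite{CN,Lan08}. To get the exact constant, we track the surviving wrong paths with a truncated potential function. This lets all $K$ keys share a single reserve of $En$ redundant symbols.

The overwrite code combines list decoding with hashing, as in~\cite{Lan04}, and compares candidates in pairs, as in~\cite{DJLS16}. It replaces the $n^2$ pairwise keys of~\cite{DJL} by $O(\log(1/\delta))$ keys, released at geometrically spaced times on both sides of position $(1-2p+d)n$.

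\paragraph{Outline}
Section~\ref{s:def} fixes the model. Sections~\ref{s:add} and~\ref{s:ow} prove Theorems~\ref{t:add} and~\ref{t:ow}, and Section~\ref{s:conc} lists what remains open. The Appendix tabulates the parameters and derives Theorems~\ref{t:all} and~\ref{t:jl}.

\section{Definitions and Notation}\label{s:def}

We write $[a]=\{1,\dots,a\}$, and $(a,b]=[b]\setminus[a]$ for integers $a\le b$. The restriction of a word $x$ to a set $A$ of positions is $x_A$. Given the block length $n$ and the rate $R$, put
\[
t=\lfloor pn\rfloor,\qquad D=\lceil dn\rceil,\qquad k=\lfloor Rn\rfloor.
\]
Lemmas stated in terms of $t,D,k$ hold for all positive integers satisfying their hypotheses.

{\bf Alice:} The encoder maps a message $u\in\F_q^k$ and a secret to a codeword $x\in\F_q^n$. The secret is uniform on a set of size at most $q^s$ and is given to neither Bob nor Calvin. When $s=\infty$, any stochastic encoder is allowed.

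{\bf Calvin/Channel:} Calvin's action at position $i$ is a function of the code, his own coins and $x_1,\dots,x_{i-D}$. In the additive model he chooses $e_i$, and Bob receives $y_i=x_i+e_i$. In the overwrite model he either lets $x_i$ pass or names the value $y_i$. The words $x$ and $y$ may differ in at most $t$ positions. A {\em jam-or-listen} adversary, in addition, never sees the symbols he corrupts.

{\bf Bob:} The decoder is a possibly randomized map from $y$ to a message.

{\bf Code parameters:} The error probability $\e$ of a code is the supremum, over messages and over strategies for Calvin, of the probability that Bob's output is wrong. Let $R=C-\delta$, where $C$ is the capacity of the model. An exponent $E$ is {\em attainable} if for all large $n$ there is a code over some field of size $q=q(n)\ge n$, with $s=\rho n$, such that $\e\le q^{-En}$. The suprema of the attainable exponents are $\Ea(\delta,\rho)$ and $\Eo(\delta,\rho)$.

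\begin{remark}
Since $\e$ is a supremum over both messages and strategies, Calvin's strategy may depend on the message. The same is allowed in~\cite[Remark~2.1]{DJL}, and our attacks use it.
\end{remark}

\section{Proof of Theorem~\ref{t:add}}\label{s:add}

{\bf Proof of Upper bound:}
We begin with a lemma that serves both error models. Fix a code, let $U$ be a uniform message, and let $X$ be its encoding. The letter $P$ refers to the joint law of $(U,X)$; for example, $P(x_W\mid u,x_F)=\Pr[X_W=x_W\mid U=u,X_F=x_F]$. All pairs $(u,x)$ below lie in the support of $P$.

A {\em split} is a partition $(A,J,S,S')$ of $[n]$ with $|J|+|S|=|J|+|S'|=t$ and $S\ne\emptyset$. Calvin will leave $A$ alone, randomize $J$, and forge one of $S$ and $S'$. The {\em visible part} of $A$ is
\[
V=\{i\in A:\ i+D\le\min(S\cup S')\}.
\]

\begin{lemma}\label{l:conf}
Fix a split, a set $G$ of pairs $(u,x)$, and $\lambda>0$. Suppose one of the following holds.
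\begin{enumerate}
\item[(a)] {\em Guessing.} There are sets $F\subseteq V$ and $W\supseteq A\setminus V$ such that $P(x_W\mid u,x_F)\ge\lambda$ on $G$. In the additive model we also require $W\supseteq S\cup S'$.
\item[(b)] {\em Random noise.} Both $P(x_S\mid x_A)$ and $P(x_{S'}\mid x_A)$ are at most $q^{-|S|}/\lambda$ on $G$.
\end{enumerate}
Then
\[
\e\ge\frac\lambda2\Bigl(P(G)^2-q^{|A|-k}\max_{(u,x)\in G}P(x_A\mid u)\Bigr).
\]
\end{lemma}

\begin{proof}
We describe a strategy that jams $J\cup S$, together with a random {\em decoy} $(u',x')$. In both cases Calvin makes $y_J$ uniform and independent of everything else.

In case (a), just before position $\min(S\cup S')$, he draws a guess $\hat x_W$ from $P(\cdot\mid u,x_F)$. He completes it to a guess $\hat x_A$ using the symbols of $A\setminus W\subseteq V$, which he has seen. He draws the decoy from $P(\cdot\mid X_A=\hat x_A)$, and gives up if this is undefined. At each $i\in S$ he writes $x'_i$, or adds $x'_i-\hat x_i$ in the additive model.

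In case (b) he makes $y_S$ uniform. The decoy exists only in the analysis, and is drawn from $P(\cdot\mid X_{A\cup S}=y_{A\cup S})$ when this is defined.

Let $(u,x),(u',x')\in G$ satisfy $x_A=x'_A$, and let $z\in\F_q^J$. Given that Alice has $(u,x)$, the event that the decoy is $(u',x')$ and
\begin{equation}\label{e:y}
(y_A,y_J,y_S,y_{S'})=(x_A,z,x'_S,x_{S'})
\end{equation}
has probability at least $\lambda q^{-|J|}P(u',x'\mid x_A)$. In case (a) this is because the guess is right with probability at least $\lambda$. In case (b) the probability equals $q^{-|J|-|S|}P(u',x'\mid x_A)/P(x'_S\mid x_A)$.

Now consider the same strategy with $S'$ in place of $S$. When Alice has $(u',x')$ and the decoy is $(u,x)$, it produces the same word~(\ref{e:y}), with the corresponding bound on the probability. If $u\ne u'$, Bob's output on this word is wrong in at least one of the two scenarios.

Let $(U',X')$ be a copy of $(U,X)$ that is conditionally independent of it given $X_A$. The joint law of the two pairs is symmetric. Adding the average error probabilities of the two strategies therefore gives
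\[
2\e\ge\lambda\Pr[(U,X)\in G,\ (U',X')\in G,\ U\ne U'].
\]
Both pairs lie in $G$ with probability $\Ex[P(G\mid X_A)^2]\ge P(G)^2$. The probability that both lie in $G$ and $U=U'$ is
\[
\sum_{x_A}\sum_u\frac{P(G,u,x_A)^2}{P(x_A)}\le\sum_{x_A}\max_uP(G,u,x_A)\le q^{|A|}\,q^{-k}\max_{(u,x)\in G}P(x_A\mid u).\qedhere
\]
\end{proof}

For the rest of this section put $\sigma=n-t-k+1$. If $1\le\sigma\le t$, any disjoint sets $A,S,S'$ of sizes $k-1,\sigma,\sigma$ determine a split. For such a split the subtracted term in Lemma~\ref{l:conf} is at most $1/q$. Taking $G$ to be the whole support, (b) holds with $\lambda=q^{-\sigma}$, and (a) holds with $F=\emptyset$, $W=[n]$ and $\lambda=q^{-s}$. So in both models
\begin{equation}\label{e:easy}
\e\ge\tfrac14\,q^{-\min\{\sigma,s\}}\qquad\text{whenever }1\le\sigma\le t.
\end{equation}
The next lemma improves on this by using Calvin's observations.

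\begin{lemma}\label{l:addub}
Let $K\ge1$, $\sigma\ge1$ and $q\ge8(K+1)^2$. Suppose that $(K-1)D+(2K-1)\sigma\le t$ and $D+2K\sigma\le k-1$. Then every code in the additive model has
\[
\e\ge\frac{\lambda}{16(K+1)^2},\qquad\text{where }\lambda=q^{-\min\{\sigma/(K+1),\ s/K\}}.
\]
\end{lemma}

\begin{proof}
We may assume $\e\le1/16$. Put $a=k-1$. For $j\in[K]$, let $T_j$ consist of the $2\sigma$ positions following position $a+(j-1)(D+2\sigma)$. The last of these intervals ends at $a+(K-1)D+2K\sigma\le a+t+\sigma=n$. Define
\[
W_1=(a-D,a]\cup T_1,\qquad W_j=T_j\ \ (j\ge2),\qquad F_j=W_1\cup\dots\cup W_j,\qquad F_0=\emptyset.
\]
Let $A_1=[a]$. For $2\le j\le K+1$, let $A_j$ be $F_{j-1}$ padded to size $a$ with positions from $[a-D]$. This is possible because $D\le|F_{j-1}|\le D+2K\sigma\le a$.

{\em The guessing attacks.} For $j\in[K]$, take the split in which $A=A_j$ and $S,S'$ are the two halves of $T_j$. For $j=1$ the visible part contains $[a-D]$, and for $j\ge2$ it is all of $A_j$. Hence condition (a) holds with $F=F_{j-1}$ and $W=W_j$ on
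\[
G_j=\{(u,x):\ P(x_{W_j}\mid u,x_{F_{j-1}})\ge\lambda\}.
\]
Let $H$ be the set of pairs lying in none of $G_1,\dots,G_K$. By the chain rule,
\begin{equation}\label{e:chain}
P(x_{F_K}\mid u)<\lambda^K\qquad\text{on }H.
\end{equation}
Every pair in the support has $P(x\mid u)\ge q^{-s}$. So if $\lambda=q^{-s/K}$ then $H$ is empty, and we put $G_{K+1}=\emptyset$. Otherwise $\lambda^{K+1}=q^{-\sigma}$, and we use one more attack.

{\em The noise attack.} Take any split with $A=A_{K+1}\supseteq F_K$. Let $B$ be $A\cup S$ or $A\cup S'$. Calvin can randomize all $t$ positions outside $B$, so $\Ex[\max_uP(u\mid X_B)]\ge1-\e$. Given $X_B$, the event $P(U\mid X_B)<1/2$ has probability at most $2(1-\max_uP(u\mid X_B))$. Its overall probability is thus at most $2\e$. Also, the event $P(X_A)<q^{-a}/8$ has probability at most $1/8$.

Let $G_{K+1}$ be $H$ with these three events removed: one for each choice of $B$, and the one for $A$. This removes probability at most $4\e+1/8<1/2$. On $G_{K+1}$, for both choices of $B$, inequality~(\ref{e:chain}) gives
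\[
P(x_{B\setminus A}\mid x_A)=\frac{P(x_B)}{P(x_A)}\le16q^aP(u,x_B)\le16q^{a-k}\lambda^K\le\lambda^K=\frac{q^{-\sigma}}{\lambda}.
\]
So condition (b) holds on $G_{K+1}$.

In either case one of $G_1,\dots,G_{K+1}$ has probability at least $1/(2K+2)$. Lemma~\ref{l:conf} yields $\e\ge\frac\lambda2\bigl((2K+2)^{-2}-q^{-1}\bigr)\ge\lambda/(16(K+1)^2)$.
\end{proof}

In Theorem~\ref{t:add} we have $\sigma=\delta n+O(1)$. The second and third restrictions on $\delta$ give the hypotheses of Lemma~\ref{l:addub} for large $n$. This proves the upper bound.

\medskip\noindent
{\bf Proof of Lower bound:}
The attacks suggest that Alice should introduce a fresh key every $D$ positions after position $k$. We show that this is enough.

\begin{lemma}\label{l:addlb}
Let $K,\ell\ge1$ be integers with $n-k\le KD$ and $k+(K+1)\ell\le n-t$. Over every field $\F_q$ there is a code for the additive model with $s=K\ell$ and
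\[
\e\le2^{n+K+1}\Lambda\,q^{-\ell},\qquad\text{where }\Lambda=4n\log_2q.
\]
\end{lemma}

\begin{proof}
Let $I_0=[k]$, and divide $(k,n]$ into consecutive intervals $I_1,\dots,I_K$ of length at most $D$. A {\em node of depth $j$} is a tuple $\nu=(u,r_1,\dots,r_j)$ with $u\in\F_q^k$ and $r_i\in\F_q^\ell$. A node of depth $0$ is labelled by $u$ itself. A node of depth $j\ge1$ has a label $c(\nu)\in\F_q^{I_j}$, to be chosen below. Alice draws independent uniform keys $r_1,\dots,r_K$ and sends
\[
x=\bigl(u,\ c(u,r_1),\ \dots,\ c(u,r_1,\dots,r_K)\bigr).
\]
Bob outputs the message of any codeword within distance $t$ of $y$.

Fix $u$ and a set $B$ of $n-t$ positions, and put $b_j=|B\cap I_j|$. Call a node {\em wrong} if its message is not $u$. Let $N_j$ be the number of wrong nodes of depth $j$ whose sequence of labels agrees with $y$ on $B\cap(I_0\cup\dots\cup I_j)$. Define
\[
\theta_j=\prod_{i=j+1}^Kq^{\ell-b_i},\qquad\Phi_j=\min\{1,\theta_jN_j\}.
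\]
Bob can err only if $\Phi_K=1$ for some $B$. Since $N_0\le q^{k-b_0}$, we have $\Phi_0\le q^{k+K\ell-(n-t)}\le q^{-\ell}$.

A {\em situation} consists of an index $j\in[K]$, the set $B$, Alice's node $\nu$ of depth $j-1$, the word received before $I_j$, and an offset $e\in\F_q^{I_j}$. Given the labels, a situation determines $\Phi_{j-1}$. It also determines the value $Z_r$ that $\Phi_j$ takes if $r_j=r$, that is, if $y_{I_j}=c(\nu,r)+e$. We claim that the labels can be chosen so that in every situation
\begin{equation}\label{e:pot}
\sum_{r\in\F_q^\ell}Z_r\le2q^\ell\Phi_{j-1}+\Lambda.
\end{equation}

Choose the labels independently and uniformly. Fix a situation, and condition on the labels of all wrong nodes. This fixes $N_{j-1}$. The vectors $c(\nu,r)+e$ remain independent and uniform, so the $Z_r$ are independent variables in $[0,1]$. The $N_{j-1}$ surviving nodes have $q^\ell N_{j-1}$ children, and each child survives with probability $q^{-b_j}$. Hence
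\[
\Ex Z_r\le\min\{1,\theta_jq^{\ell-b_j}N_{j-1}\}=\Phi_{j-1}.
\]
As $2^z\le1+z$ on $[0,1]$, we get $\Ex\,2^{\sum_rZ_r}\le\exp(q^\ell\Phi_{j-1})\le2^{2q^\ell\Phi_{j-1}}$. By Markov's inequality, (\ref{e:pot}) fails with probability at most $2^{-\Lambda}=q^{-4n}$. There are at most $K\cdot2^n\cdot q^n\cdot q^n<q^{4n}$ situations, which proves the claim.

Fix such labels and any strategy for Calvin. Because $|I_j|\le D$, his offsets up to the end of $I_j$ depend only on $u,r_1,\dots,r_{j-1}$ and his coins. So $r_j$ is independent of the situation that arises at stage $j$, and~(\ref{e:pot}) gives
\[
\Ex\Phi_j\le2\,\Ex\Phi_{j-1}+\Lambda q^{-\ell}.
\]
It follows that $\Ex\Phi_K\le2^{K+1}\Lambda q^{-\ell}$. A union bound over $B$ finishes the proof.
\end{proof}

If $p+\delta<Kd$, then Lemma~\ref{l:addlb} applies for large $n$ with $\ell=\lfloor n\min\{\delta/(K+1),\rho/K\}\rfloor$. For $q\ge n$ the error is at most $q^{-\ell+o(n)}$. This completes the proof of Theorem~\ref{t:add}.\qed

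\section{Proof of Theorem~\ref{t:ow}}\label{s:ow}

{\bf Proof of Upper bound:}
For $d>p$ and $\delta<p$, the bound follows from~(\ref{e:easy}). For $d<p$ we use the following lemma, in which $\sigma$ again measures the distance from capacity.

\begin{lemma}\label{l:owub}
Let $D<t<n/2$, $N=n-2t+D$ and $\sigma=N-k+1\ge1$. Let $K\ge1$ satisfy $2^K\sigma\le D$ and $q\ge2(K+1)^2$. Then every code in the overwrite model has
\[
\e\ge\frac{\lambda}{4(K+1)^2},\qquad\text{where }\lambda=q^{-\min\{\sigma,s\}/K}.
\]
\end{lemma}

\begin{proof}
For an integer $0\le v\le D/2$, let $A=[N-v]$, let $J$ be the next $D-v$ positions, and divide the remaining $2(t-D+v)$ positions equally between $S$ and $S'$. This is a split. The first position of $S\cup S'$ is $N+D-2v+1$, so the visible part contains $[N-2v]$. We may therefore use condition (a) with
\[
F=[N-2v],\qquad W=(N-2v,N-v].
\]

For $j\in[K]$ take $v=2^{j-1}\sigma$, and let $G_j$ be the set of pairs with $P(x_W\mid u,x_F)\ge\lambda$. Here $|A|\le k-1$, so the subtracted term in Lemma~\ref{l:conf} is at most $1/q$.

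Let $G_0$ consist of the remaining pairs. The $K$ windows $W$ are disjoint, and each was conditioned on everything before it. By the chain rule, $P(x_{[N]}\mid u)<\lambda^K$ on $G_0$. If $s\le\sigma$, this makes $G_0$ empty. Otherwise $\lambda^K=q^{-\sigma}$, and for $G_0$ we take $v=0$. There is nothing to guess, so (a) holds. The subtracted term is at most $q^{N-k}\lambda^K=1/q$.

One of $G_0,\dots,G_K$ has probability at least $1/(K+1)$. Lemma~\ref{l:conf} then gives $\e\ge\frac\lambda2\bigl((K+1)^{-2}-q^{-1}\bigr)$, as required.
\end{proof}

For $\delta<d/2$ take $K=\lceil\log_2(d/\delta)\rceil-1$. Then $2^K\delta<d$ and $\sigma=\delta n+O(1)$, so the lemma applies for large $n$ and gives the upper bound.

\medskip\noindent
{\bf Proof of Lower bound:}
We describe when the keys are released, then the encoder, and then the decoder. All component codes are folded Reed--Solomon codes, of which we need only the following.

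\begin{fact}[\cite{GR,GW}]\label{f:frs}
For every $\eta>0$ there is an integer $b$ with the following property. Let $k'\le n'$, let $Q>bn'$ be a prime power, and put $\Sigma=\F_Q^b$. There is an explicit code $\Sigma^{k'}\to\Sigma^{n'}$ in which any $k'$ symbols determine the message. All its codewords that agree with a given word in at least $k'+\eta n'$ positions can be listed in time $(n'Q)^{O_\eta(1)}$.
\end{fact}

Position $i$ is said to have {\em time} $i/n$. For $Y\subseteq[n]$ we write $\|Y\|=|Y|/n$, and $Y(a,b]$ for the positions of $Y$ whose times lie in the real interval $(a,b]$. We omit the $O(1/n)$ rounding terms in the sizes of intervals, since every conclusion drawn from them has constant slack.

{\em The schedule.} Key $j$, for $0\le j\le L$, has a release time $\tau_j$ and a threshold $\beta_j$. Put $C_*=1-2p+d$ and $\gamma=(1-2p)/8$. For $0\le j\le M$ let
\[
v_j=(3/4)^jC_*,\qquad\tau_j=C_*-v_j,\qquad\beta_j=\gamma v_j,
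\]
and write $\beta=\beta_M$. The indices $M\le L$, the remaining keys, and a parameter $f$ are chosen as follows.
\begin{itemize}
\item If $d>p$, assume $\delta<p$. Let $M$ be least with $\tau_M+d\ge1$, that is, with $v_M\le2(d-p)$. Put $L=M$ and $f=\delta/2$.
\item If $d<p$, put $w=\frac12\min\{d,p-d\}$ and assume $\delta<w$. Let $M$ be least with $v_M\le\delta/8$, and let $h$ be least with $2^{-h}w\le\delta/8$. The times $\tau_{M+1}<\dots<\tau_L$ are
\[
C_*+2^{-h}w,\quad C_*+2^{-h+1}w,\quad\dots,\quad C_*+w,
\]
all with threshold $\beta$. Put $f=w/2<1/4$.
\end{itemize}
Our target exponent is
\[
E=\frac{\min\{f\beta/2,\ \rho\}}{L+1}.
\]
For $d>p$, both $L$ and $\beta$ are independent of $\delta$. For $d<p$, we have $\beta>3\gamma\delta/32$ and $L=O(\log(1/\delta))$. So $E$ has the order claimed in the theorem.

We shall use that
\begin{equation}\label{e:room}
\tau_j+\beta_j<1-p\qquad\text{for all }j.
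\end{equation}
For $d<p$ the left side is less than $C_*+2w\le1-p$. For $d>p$ every $v_j$ is at least $\frac32(d-p)$, so $1-p-\tau_j=v_j-(d-p)\ge v_j/3>\beta_j$.

{\em The encoder.} Each transmitted symbol is a packet of $m=\lceil4(L+1)/\delta\rceil$ sub-symbols from the alphabet $\Sigma$ of Fact~\ref{f:frs}. Here $\eta$ is a sufficiently small constant and $Q$ is a power of two with $bmn<Q\le2bmn$. Thus $q=|\Sigma|^m=\poly(n)$.

Let $\mathbb K$ be the field of size $|\Sigma|^{\lfloor Emn\rfloor}$. Write the message as a vector $(u_1,\dots,u_g)$ over $\mathbb K$, with $g\le mn$, and define $H_r(u)=\sum_iu_ir^i$. Two distinct messages have the same hash for at most $mn$ values of $r$. Alice draws independent uniform keys $r_0,\dots,r_L\in\mathbb K$, so her secret takes at most $q^{\rho n}$ values. She fills the packets in two steps.

First, for each $j$, she encodes the {\em tag} $z_j=(r_j,H_{r_j}(u))$ and places $\lceil2Em/\beta_j\rceil$ sub-symbols of the result in every packet whose time exceeds $\tau_j$. Any $\beta_jn$ of these packets determine $z_j$. Since $\sum_j2E/\beta_j\le f$, the tags fill at most a fraction $f+\delta/4$ of each packet, where $\delta/4$ accounts for the ceilings.

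Second, she fills all remaining sub-symbols, the {\em payload}, with one encoding of $u\in\Sigma^{km}$. The payload does not depend on the keys. Let $\omega(Y)$ be the number of payload sub-symbols in the packets of $Y$, divided by $mn$. If $\omega(Y)\ge R$, the payload on $Y$ determines $u$. In both cases of the schedule,
\begin{equation}\label{e:pay}
\|Y\|\ge1-p\quad\Longrightarrow\quad\omega(Y)\ge1-p-f-\delta/4\ge R+\delta/4.
\end{equation}

{\em Protected pairs.} Let $A$ and $S$ be disjoint sets of positions. We say that $A$ {\em holds} key $j$ if $\|A(\tau_j,1]\|\ge\beta_j$. The pair $(A,S)$ is {\em protected} if $A$ holds some key $j$ for which
\[
\text{(i)}\ \ \|S(\tau_j,\tau_j+d]\|\ge\beta_j\qquad\text{or}\qquad\text{(ii)}\ \ \omega\bigl(A\cup S(0,\tau_j+d]\bigr)\ge R.
\]
The next two lemmas show that protected pairs are hard to forge, and that every conflict between two codewords involves one.

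\begin{lemma}\label{l:forge}
Fix a message, a strategy for Calvin, and a protected pair $(A,S)$. Consider the event that $y_A=x_A$, that $y_i\ne x_i$ for all $i\in S$, and that some codeword $x'$ of a message $u'\ne u$ agrees with $y$ on $A\cup S$. This event has probability at most $mn/|\mathbb K|$.
\end{lemma}

\begin{proof}
Let $j$ witness that the pair is protected. Condition on Calvin's coins and on all keys other than $r_j$. This fixes the packets up to time $\tau_j$, and hence Calvin's actions up to time $\tau_j+d$. The event requires him to overwrite all of $S_0=S(0,\tau_j+d]$, so we may assume that $y_{S_0}$ is fixed.

Since $A$ holds key $j$ and $x'_A=x_A$, the $j$th tag of $x'$ equals $z_j$. In case (i), $y_{S_0}$ determines that tag, so at most one value of $r_j$ is possible. In case (ii), the payload of $x'$ is fixed on $A$, where it equals that of $x$, and on $S_0$. It determines $u'$ independently of $r_j$, and $H_{r_j}(u')=H_{r_j}(u)$ holds for at most $mn$ values of $r_j$.
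\end{proof}

\begin{lemma}\label{l:comb}
Let $n$ be large, and let $A,S,S'$ be disjoint sets with $\|A\cup S\|\ge1-p$ and $\|A\cup S'\|\ge1-p$. Then $(A,S)$ or $(A,S')$ is protected.
\end{lemma}

\begin{proof}
Suppose that neither is. Let $T=S\cup S'$ and $J=[n]\setminus(A\cup T)$. The hypothesis gives
\begin{equation}\label{e:size}
\|A\|+\tfrac12\|T\|\ge1-p,\qquad\text{equivalently}\qquad\|A\|\ge1-2p+\|J\|.
\end{equation}
Since (i) fails for both pairs,
\begin{equation}\label{e:sparse}
\|T(\tau_j,\tau_j+d]\|<2\beta_j\qquad\text{whenever $A$ holds key $j$.}
\end{equation}

{\em Step 1: $A$ holds keys $0,\dots,M$.} It holds key $0$ because $\tau_0=0$ and $\|A\|\ge1-2p>\beta_0$. Suppose it holds key $j<M$, and put $\alpha=\|A(\tau_j,1]\|$. The interval $(\tau_j,\tau_j+d]$ lies in $(0,1]$, so~(\ref{e:sparse}) gives $\|J\|\ge d-\alpha-2\beta_j$. By~(\ref{e:size}),
\[
\tau_j+\alpha\ge\|A\|\ge C_*-\alpha-2\beta_j,
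\]
and so $\alpha\ge v_j/2-\beta_j$. As $\tau_{j+1}-\tau_j=v_j/4$, we obtain
\[
\|A(\tau_{j+1},1]\|\ge v_j/4-\beta_j\ge v_j/8>\beta_{j+1}.
\]

If $d>p$, then $\tau_M+d\ge1$, and~(\ref{e:pay}) shows that (ii) holds for $(A,S)$ with $j=M$. This is a contradiction. From now on $d<p$, so that $R=C_*-\delta$.

{\em Step 2: a large set.} Let $j^*\ge M$ be the last key that $A$ holds, and put $\xi=\tau_{j^*}-C_*\in[-v_M,w]$. We have $\tau_{j^*}\le\tau_M+d$ and $\tau_{j^*}+d\le1$. Applying~(\ref{e:sparse}) to $M$ and to $j^*$ gives $\|T(\tau_M,\tau_{j^*}+d]\|<4\beta$. Therefore
\[
\|T\|\le\|T(0,\tau_M]\|+4\beta+(1-\tau_{j^*}-d).
\]
By symmetry we may assume that $S$ contains at least half of $T(0,\tau_M]$. Put $Y=A\cup S(0,\tau_M]$. By~(\ref{e:size}),
\begin{equation}\label{e:Y}
\|Y\|\ge1-p-2\beta-\tfrac12(1-\tau_{j^*}-d)=C_*+\xi/2-2\beta.
\end{equation}

{\em Step 3: the tags in $Y$.} We bound the space taken by tags in $Y$, in the units of $\omega$. The ceilings contribute at most $\delta/4$ in all, and we set them aside. Up to time $\tau_M$, each tag $j<M$ takes at most $(2E/\beta_j)v_j=2E/\gamma$. The total there is at most
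\[
2E(L+1)/\gamma\le fv_M\le\delta/32.
\]
After time $\tau_M$ the tags take at most $f\|A(\tau_M,1]\|$. We claim that this is at most $\xi^+/2+\delta/12$, where $\xi^+=\max\{\xi,0\}$. If $j^*=L$, it is at most $f=\xi/2$. If $j^*<L$, then $A$ does not hold key $j^*+1$, and $\tau_{j^*+1}-C_*\le2\xi^++\delta/8$. Using $v_M\le\delta/8$ and $\beta\le\delta/64$,
\[
\|A(\tau_M,1]\|\le\tau_{j^*+1}-\tau_M+\beta\le2\xi^++\delta/3.
\]
The claim follows because $f<1/4$.

Subtract these amounts from~(\ref{e:Y}), and use $\xi-\xi^+\ge-v_M\ge-\delta/8$. We get
\[
\omega(Y)\ge C_*-\delta\left(\tfrac1{16}+\tfrac1{32}+\tfrac14+\tfrac1{32}+\tfrac1{12}\right)>C_*-\delta/2>R.
\]
So (ii) holds for $(A,S)$ with $j=M$, a contradiction.
\end{proof}

\noindent{\bf Decoding Algorithm:}
\begin{enumerate}
\item Bob lists all codewords that agree with $y$ in at least $n-t$ positions.
\item For listed codewords $x'$ and $x''$ of different messages, let $B'$ and $B''$ be the sets of all positions where they agree with $y$. Then $x'$ {\em eliminates} $x''$ if $(B'\cap B'',\,B'\setminus B'')$ is protected.
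\item Bob outputs the message of any listed codeword that no listed codeword eliminates.
\end{enumerate}

\begin{claim}
The algorithm errs with probability at most $3^nmn/|\mathbb K|=q^{-En+o(n)}$, and it runs in polynomial time.
\end{claim}

\begin{proof}
Alice's codeword $x$ is listed. If it is eliminated, the event of Lemma~\ref{l:forge} occurs for one of the at most $3^n$ protected pairs. If it is not eliminated, then by Lemma~\ref{l:comb} it eliminates every listed codeword of a different message, and the output is correct.

For the running time, consider a codeword that agrees with $y$ in $n-t$ positions. By~(\ref{e:room}) and~(\ref{e:pay}), in each of its $L+2$ component codes the agreement exceeds the dimension by $\Omega(n)$ sub-symbols. The implied constant does not depend on $\Sigma$, and we choose $\eta$ so that the excess is at least $\eta mn$. Bob list-decodes each component by Fact~\ref{f:frs} and tests all combinations. Since $L$ is constant, there are polynomially many.
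\end{proof}

This completes the proof of Theorem~\ref{t:ow}.\qed

\section{Conclusion}\label{s:conc}

In both error models, reliability near capacity is governed by the number of separate windows into which Alice must put fresh randomness.

Several cases are not settled here. If $p/d=K$ is an integer and $p+d<1$, Lemmas~\ref{l:addub} and~\ref{l:addlb} give only $\delta/(K+2)\le\Ea(\delta,\infty)\le\delta/(K+1)$ for small $\delta$. We have not found the leading constant in Theorem~\ref{t:ow}, or the order of the overwrite exponent when $d=p$. We do not know whether efficient codes attain the exact exponent of Theorem~\ref{t:add}. Lastly, our guessing attacks depend on the message, so the exponents may be larger for a uniformly random message that is hidden from Calvin.

\appendix

\section{List of parameters}

The table compares the error bounds of~\cite[Table~1]{DJL} with the optimal error $q^{-En+o(n)}$, for $\rho=\infty$. Each row assumes the hypotheses of the theorem it names.

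\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
& Error in~\cite{DJL} & Optimal $E$ & Our code\\ \hline
Theorem~\ref{t:add} & $O(nq^{-\delta^2})$ & $\delta/(\lceil p/d\rceil+1)$ & random, any $q\ge n$\\ \hline
Theorem~\ref{t:all} & $O(nq^{-\delta^2})$ & $\Theta_p(\delta(d+\delta))$ & see Appendix~\ref{a:all}\\ \hline
Theorem~\ref{t:ow}, $d<p$ & $O(n^2q^{-\delta^2/n^2})$ & $\Theta_{p,d}(\delta/\log(1/\delta))$ & efficient, $q=\poly(n)$\\ \hline
Theorem~\ref{t:ow}, $d>p$ & $O(n^2q^{-\delta^2/n^2})$ & $\Theta_{p,d}(\delta)$ & efficient, $q=\poly(n)$\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{t:all}}\label{a:all}

Write $E=\Ea(\delta,\infty)$. For the upper bound let $K=\lfloor\mu/(4(d+\delta))\rfloor$. If $K\ge1$, then $(K-1)d+(2K-1)\delta<p$ and $d+(2K+1)\delta<1-p$, so Lemma~\ref{l:addub} gives $E\le\delta/(K+1)$. If $K=0$, the same bound follows from~(\ref{e:easy}). In both cases $E\le4\delta(d+\delta)/\mu$.

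For the lower bound, Lemma~\ref{l:addlb} with $K=\lfloor1/d\rfloor+1$ gives $E\ge\delta d/3$. It remains to show that $E\ge\delta^2/12$, since the two bounds together give $15E\ge\delta(d+\delta)$. For this we follow the symbol-by-symbol authentication scheme of~\cite{DJL}, but let the outer code correct some undetected errors.

Let $m$ be the least odd integer with $m\ge4/\delta+2$. Then $m\le6/\delta$, because $\delta<1/2$. Let $Q\ge n$ be a power of two, put $q=Q^m$, and identify $\F_q$ additively with $\F_Q^m$. The AMD code of~\cite{CDFPW} maps $a\in\F_Q^{m-2}$ to
\[
\Bigl(a,\ r,\ r^m+\sum_{i=1}^{m-2}a_ir^i\Bigr),
\]
where $r\in\F_Q$ is uniform. When the characteristic does not divide $m$, any fixed offset turns this into a valid encoding of some $a'\ne a$ with probability at most $(m-1)/Q$.

Alice encodes her message with a Reed--Solomon code over $\F_{Q^{m-2}}$ of dimension $\lceil km/(m-2)\rceil\le(R+\delta/2)n+1$. She then applies the AMD code to each symbol with a fresh $r$. Bob erases the invalid symbols and decodes from errors and erasures. At most $t$ symbols are corrupted, so he fails only if more than $\delta n/2-1$ wrong symbols are accepted. Since $D\ge1$, each position yields such a symbol with probability at most $m/Q$, conditioned on everything before it. Hence $\e\le2^n(m/Q)^{\delta n/2-1}$, and $E\ge\delta/(2m)\ge\delta^2/12$.\qed

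\section{Proof of Theorem~\ref{t:jl}}

A jam-or-listen adversary is a special case of a delayed adversary, so our codes keep their guarantees. Our upper bounds use only random noise and the strategies of Lemma~\ref{l:conf}. The former reads nothing, and the latter read only positions in $A$, which they never jam. So the upper bounds hold as well.\qed

\end{document}
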